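# A Converse to Kantorovich's Theorem on Newton's Method in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

The singularities of a vector field do not depend on a Riemannian metric, but the hypotheses of Kantorovich's theorem do. We ask which singularities of a smooth vector field the theorem can find, and from which starting points, when the metric is free. In dimension at least three, a nondegenerate singularity with nonscalar linearization can be found from exactly those points that are joined to it by a path avoiding the other singularities. This is false in dimension two. For complete vector fields in any dimension, we characterize the points from which a nondegenerate singularity can be found with Kantorovich constant at most $1/10$. For saddle-nodes we obtain inequalities on the formal invariants which are necessary for the singularity to be found from any point. They are sufficient when they are strict and the saddle-node is nonresonant.

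## 1. INTRODUCTION

Kantorovich's theorem [11] proves the existence of a zero, and the convergence of Newton's method to it, from information near the starting point. Ferreira and Svaiter [6] extended it to a vector field $X$ on a complete Riemannian manifold $M$. With $\mathscr DX(p)v=\nabla_vX$, the method is the following.

**Algorithm 1.1.** Given $p_0\in M$, put
$$p_{k+1}=\exp_{p_k}\big(-\mathscr DX(p_k)^{-1}X(p_k)\big),\qquad k=0,1,\dots$$

The main hypothesis in [6] is $\ell=abL\le 1/2$. Here $a$ bounds $\mathscr DX(p_0)^{-1}$, $b$ bounds the first step, and $L$ is a Lipschitz constant of $\mathscr DX$ on a ball about $p_0$. Later work has treated analytic data [5], general majorant conditions [1, 3], and sections of vector bundles [12]. In all of it the metric is given. The effect of coordinates on local convergence is studied in [13], and convergence to singular zeros in fixed linear coordinates in [7, 15].

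The equation $X(p)=0$, however, involves no metric. Suppose that $X$, a singularity $p_*$ and a point $p_0$ are given. *Is there a complete metric in which the hypotheses of [6] hold at $p_0$ and lead to $p_*$?*

The model for this question is the converse of the contraction principle, due to Bessaga [2] and Meyers [14] (see also [4]). There the iteration is fixed and a distance is adapted to it. Here one metric determines the iteration, the three constants, and the ball on which $L$ must be valid. We know of no earlier treatment of this problem.

We show that for a smooth field in dimension at least three, and a nondegenerate $p_*$ with nonscalar linearization, the only obstruction comes from the other singularities. In particular, $p_0$ may lie on a distant periodic orbit of $X$. On surfaces, and for scalar linearizations, the dynamics of $X$ gives further obstructions. We determine them exactly for complete fields and $\ell\le1/10$.

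Degenerate singularities can be found only when $\ell=1/2$. A saddle-node on a surface can be found if its formal invariants lie in an explicit open triangle, and cannot be found if they lie outside the closed triangle. In higher dimensions a trace inequality takes the place of the triangle, and its sufficiency is proved under a nonresonance assumption.

Section 2 contains definitions and two lemmas on saddle-nodes. The theorems are stated and proved in Section 3. Section 4 lists the cases left open.

## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Throughout, $M$ is a connected $n$-manifold without boundary and $X$ is a $C^\infty$ vector field on $M$, with local flow $\Phi_s$. The field is *complete* if its flow is defined for all times. A *metric* is a complete $C^\infty$ Riemannian metric on $M$. Open and closed balls are written $B(p,r)$ and $B[p,r]$. Linear and bilinear maps carry operator norms. For smooth $X$, the condition $\mathscr DX\in\mathrm{Lip}_L(\Omega)$ of [6] is equivalent to
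$$\|\nabla_v\mathscr DX\|\le L\|v\|\qquad\text{for all } v\in T_pM,\ p\in\Omega .$$
In coordinates, $DX$ and $D^2X$ are ordinary derivatives, and $O_k$ denotes a smooth term which is $O(\|p\|^k)$ at the origin.

At a singularity $p_*$, the *linearization* $A=\mathscr DX(p_*)$ does not depend on the metric. The singularity is *nondegenerate* if $A$ is invertible. We call $A$ *scalar* if it is a real multiple of the identity.

**Definition 2.1.** A *transversal arc from $p_*$* is a $C^1$ embedding $\gamma:[0,1]\to M$ with $\gamma(0)=p_*$ such that $\gamma'(0)$ and $A\gamma'(0)$ are linearly independent, and so are $\gamma'(t)$ and $X(\gamma(t))$ for every $t>0$. A point is *accessible from $p_*$* if its orbit under $X$ meets a transversal arc from $p_*$, or tends to $p_*$ in forward or backward time.

If $A$ is scalar, and in particular if $n=1$, there are no transversal arcs.

A singularity is a *saddle-node* if $0$ is an algebraically simple eigenvalue of $A$ and $D^2X(\nu,\nu)\notin\operatorname{Im}A$, where $\nu$ spans $\ker A$. Choose coordinates $(x,u)$ adapted to $\ker A\oplus\operatorname{Im}A$, with $x$ scaled so that
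$$\dot x=\tfrac12x^2+\cdots,\qquad \dot u=Ju+xGu+\cdots. \tag{2.1}$$
Here $J=A|_{\operatorname{Im}A}$, and the dots stand for the remaining quadratic monomials and for higher order terms. On a center manifold the first equation becomes
$$\dot x=\tfrac12x^2+cx^3+O(x^4).$$
Put $\mu=\operatorname{tr}G$. The numbers $c$ and $\mu$ do not depend on the coordinates. Indeed, $c$ is the usual formal invariant of the reduced equation, and $1+\mu=\partial_x\operatorname{div}X(p_*)$ for every local volume form. Multiplying $X$ by a positive constant changes neither $\mu$ nor $cJ$.

**Definition 2.2.** A saddle-node is *nonresonant* if the complex eigenvalues of $J$ are distinct and no sum of two to six of them, with repetitions allowed, is an eigenvalue of $A$.

On a surface every saddle-node is nonresonant. The next lemma is standard.

**Lemma 2.3.** *Two nonresonant saddle-nodes with the same $J$, the same $c$, and the same numbers $\operatorname{tr}(J^jG)$, $0\le j\le n-2$, differ by $O_7$ after a change of coordinates.*

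*Proof.* The Poincaré–Dulac theorem [10, Section 4] brings each field, modulo $O_7$, to the form $\dot x=F(x)$, $\dot u=H(x)u$, where $H(0)=J$ and $H(x)$ commutes with $J$. This alters $G$ by a commutator with $J$, so $\operatorname{tr}(J^jH'(0))=\operatorname{tr}(J^jG)$. Since $J$ has distinct eigenvalues, the operators commuting with it are polynomials in $J$, and these traces determine $H'(0)$.

A change of $x$ tangent to the identity reduces $F$ to $x^2/2+cx^3$ modulo $O_7$. A substitution $u\mapsto e^{Q(x)}u$, with $Q(x)$ commuting with $J$, adds $FQ'$ to $H$. We use it to remove the terms of $H$ of degrees two to five. ∎

**Lemma 2.4.** *Let $\nu,z$ be unit vectors in a Euclidean space, and write its points as $t\nu+y$ with $y\perp\nu$. Suppose that the Taylor series of $X$ at the origin has the form*
$$X(t\nu+y)=\tfrac12t^2z+K(t)y+O(\|y\|^2),\qquad K(t):\nu^\perp\to z^\perp. \tag{2.2}$$
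*Put $\alpha=\langle\nu,z\rangle$, $w=\nu-\alpha z$ and $S=K'(0)$, and let $P:z^\perp\to\nu^\perp$ be the orthogonal projection. Then the origin is a saddle-node if and only if $\alpha\ne0$ and $K(0)$ is invertible. In that case (2.1) holds with*
$$J=K(0)P,\qquad G=\alpha SP-ww^T,\qquad c=\tfrac12\langle w,J^{-1}w\rangle. \tag{2.3}$$

*Proof.* The first assertion follows from $A(t\nu+y)=K(0)y$ and $D^2X(\nu,\nu)=z$. For the second, write points as $\alpha x\nu+u$ with $u\perp z$. Then $t=\alpha x+\langle w,u\rangle$ and $y=Pu$. Since $z=(\nu-w)/\alpha$, we get
$$\dot x=\tfrac12x^2+\alpha^{-1}x\langle w,u\rangle+O(\|u\|^2),$$
$$\dot u=K(0)Pu-\tfrac12\alpha x^2w+x(\alpha SP-ww^T)u+O(\|u\|^2+x^2\|u\|).$$
The center manifold is $u=\frac12\alpha x^2J^{-1}w+O(x^3)$. Substituting this into the first equation gives $c$. ∎

## 3. THE CONVERSE OF KANTOROVICH'S THEOREM

We start from the part of [6, Theorem 3.2] that concerns us.

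**Theorem 3.1** (Ferreira and Svaiter). *Fix a metric, an open set $\Omega$ with $\mathscr DX\in\mathrm{Lip}_L(\Omega)$, $L>0$, and a point $p_0\in\Omega$ at which $\mathscr DX$ is invertible. Assume that*
$$\|\mathscr DX(p_0)^{-1}\|\le a,\qquad \|\mathscr DX(p_0)^{-1}X(p_0)\|\le b,\qquad \ell=abL\le\tfrac12,$$
*and that $B(p_0,t_*)\subseteq\Omega$, where*
$$t_*=\frac{1-\sqrt{1-2\ell}}{aL},\qquad t_{**}=\frac{1+\sqrt{1-2\ell}}{aL}.$$
*Then Algorithm 1.1 converges, and its limit is the only singularity of $X$ in $B[p_0,t_*]$. If $\ell<1/2$ and $B(p_0,t_{**})\subseteq\Omega$, the limit is also the only singularity in $B(p_0,t_{**})$.*

We say that a metric *certifies* $(p_0,p_*)$ if these hypotheses hold for some $\Omega,a,b,L$ and the limit is $p_*$. We call the pair *strongly certifiable* if, for every $\varepsilon>0$, it is certified with $\ell\le\varepsilon$ and $B(p_0,t_{**})\subseteq\Omega$ by a metric which is flat on $\Omega$.

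**Theorem 3.2.** *Let $n\ge3$, and let $p_*$ be a nondegenerate singularity with nonscalar linearization. For $p_0\in M$ the following are equivalent.*

1. *Some metric certifies $(p_0,p_*)$.*
2. *The pair $(p_0,p_*)$ is strongly certifiable.*
3. *Some path from $p_0$ to $p_*$ contains no singularity other than $p_*$.*

**Theorem 3.3.** *Let $n\ge1$, let $X$ be complete, and let $p_*$ be a nondegenerate singularity. For $p_0\in M$ the following are equivalent.*

1. *Some metric certifies $(p_0,p_*)$ with $\ell\le1/10$.*
2. *The pair $(p_0,p_*)$ is strongly certifiable.*
3. *The point $p_0$ is accessible from $p_*$.*

So, in the setting of Theorem 3.3, the infimum of $\ell$ over all certifying metrics never lies strictly between $0$ and $1/10$. For scalar $A$, it is zero exactly when the orbit of $p_0$ tends to $p_*$.

**Theorem 3.4.** *Let $n\ge2$ and let $p_*$ be a saddle-node. If some metric certifies $(p_0,p_*)$ for some $p_0$, then $\ell=1/2$ and*
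$$\lambda c\ge0\quad\text{and}\quad -1\le\mu\le1-4\lambda c\qquad\text{if } n=2, \tag{3.1}$$
$$|\mu|\le n-1\qquad\text{if } n\ge3, \tag{3.2}$$
*where $\lambda$ in (3.1) is the nonzero eigenvalue of $A$. Conversely, if the saddle-node is nonresonant and the relevant inequalities are all strict, then some metric certifies $(p_0,p_*)$ for some $p_0$.*

For example, the singularity of $\frac12x^2\partial_x+(1+2x)u\,\partial_u$ has $c=0$ and $\mu=2$. Theorem 3.1 cannot find it from any point, in any metric.

The proof has three parts. We construct metrics for nondegenerate singularities, then derive the obstructions, and finally treat saddle-nodes.

### 3.1. *Sufficiency*

Let $p_*$ be nondegenerate. An *$\varepsilon$-chart* for $(p_0,p_*)$ is a diffeomorphism from an open set containing both points onto a ball $\{\|v\|<\delta\}$ of a Euclidean space, in which
$$p_*=0,\qquad\|p_0\|\le\varepsilon\delta,\qquad \delta\,\|A^{-1}\|\sup\|D^2X\|\le\tfrac12. \tag{3.3}$$
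For any fixed coordinates at $p_*$ and any fixed inner product, the last inequality holds once $\delta$ is small.

**Lemma 3.5.** *If $(p_0,p_*)$ has an $\varepsilon$-chart for every $\varepsilon\in(0,1/20)$, then it is strongly certifiable.*

*Proof.* Modify any metric on a compact subset of the chart so that it is Euclidean on $\Omega=\{\|v\|<3\delta/4\}$. It remains complete. Put $a=2\|A^{-1}\|$. By (3.3) and Banach's lemma, $\|DX^{-1}\|\le a$ and $\|D^2X\|\le1/(a\delta)$ on the chart. Expanding $X(0)=0$ about $p_0$ gives
$$\|DX(p_0)^{-1}X(p_0)\|\le\|p_0\|+\frac{\|p_0\|^2}{2\delta}\le2\varepsilon\delta .$$
Take $b=2\varepsilon\delta$ and $L=4/(a\delta)$. Then $\ell=8\varepsilon<1/2$ and $\delta/4\le t_{**}\le\delta/2$. Hence $p_*\in B(p_0,t_{**})\subseteq\Omega$, and by uniqueness $p_*$ is the limit in Theorem 3.1. ∎

The next lemma produces such charts for distant points. We take a very thin ellipsoid about $p_*$ and stretch it along a transversal arc by a map that preserves $X$.

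**Lemma 3.6.** *If a transversal arc from $p_*$ ends at $p_0$, then $(p_0,p_*)$ has an $\varepsilon$-chart for every $\varepsilon\in(0,1)$.*

*Proof.* Let $\gamma$ be the arc. The field $Z(t)=X(\gamma(t))/t$ extends continuously by $Z(0)=A\gamma'(0)$, and it depends continuously on $\gamma$ in the $C^1$ topology. Transversal arcs therefore form a $C^1$-open set among the arcs with these endpoints, and we may assume that $\gamma$ is smooth.

Extend $\gamma$ slightly at both ends, and complete $\gamma',Z$ to a frame along it. A tubular neighborhood gives coordinates $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, with $-\kappa<x<1+\kappa$ and $(y,w)$ small, in which $\gamma(t)=(t,0,0)$ and
$$|X(x,y,w)-x\,\partial_y|\le C(|y|+|w|).$$
For small $\rho>0$ the cone
$$V=\{0<x<1+\kappa,\ |y|+|w|<\rho x\}$$
lies in this neighborhood, and on $V$ we have $\dot y\ge x/2$ and $|X|\le2x$. Put
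$$\Sigma=\{y=0,\ 0<x<1+\kappa/2,\ |w|<\rho x/2\}.$$

As long as the orbit of $q\in\Sigma$ stays in $V$, it satisfies $|\Phi_sq-q|\le(e^{2|s|}-1)x(q)$. So there is a $\tau>0$, independent of $q$, such that for $|s|\le4\tau$ the point $\Phi_sq$ exists, lies in $V$, and has $x(\Phi_sq)\ge x(q)/2$. Consequently
$$|y(\Phi_sq)|\ge\tfrac14|s|\,x(q),\qquad q\in\Sigma,\ |s|\le4\tau. \tag{3.4}$$
The map $(q,s)\mapsto\Phi_sq$ on $\Sigma\times(-2\tau,2\tau)$ is a local diffeomorphism, and by (3.4) it is injective.

Put $k=8/(\tau\varepsilon)$ and use the norm $\|(x,y,w)\|^2=x^2+k^2y^2+|w|^2$. Choose $\delta<1$ so small that $E=\{\|v\|<\delta\}$ lies in the coordinate neighborhood and the last inequality of (3.3) holds on $E$. The manifold $\Sigma\cap\{x>\varepsilon\delta/2\}$ is connected. Hence there is a diffeomorphism $\chi$ of $\Sigma$, with compact support $Q$ in that set, such that
$$\chi(\varepsilon\delta,0,0)=(1,0,0)=p_0.$$

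Let $\Gamma=\Phi_\tau(Q)\cup\Phi_{-\tau}(Q)$. Define $\Psi$ on $M\setminus\Gamma$ by
$$\Psi(\Phi_sq)=\Phi_s(\chi(q))\qquad\text{for } q\in\Sigma,\ |s|<\tau,$$
and as the identity elsewhere. The set $M\setminus\Gamma$ is the union of the open flow box $\Phi_{(-\tau,\tau)}(\Sigma)$ and the complement of the compact set $\Phi_{[-\tau,\tau]}(Q)$. On the latter open set $\Psi$ is the identity. Thus $\Psi$ is a diffeomorphism of $M\setminus\Gamma$ which preserves $X$ and fixes $p_*$.

By (3.4), $|y|\ge\tau\varepsilon\delta/8=\delta/k$ on $\Gamma$, whereas $|y|<\delta/k$ on $E$. So $\Psi$ is defined on all of $E$. In the chart $\Psi^{-1}:\Psi(E)\to E$, the field $X$ has the same expression as on $E$, and $p_0$ has coordinates $(\varepsilon\delta,0,0)$. This is an $\varepsilon$-chart. ∎

*Proof of Theorem 3.2.* Clearly (2) implies (1). If (1) holds, a minimizing geodesic from $p_0$ to $p_*$ lies in $B[p_0,t_*]$, which gives (3).

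Assume (3). The case $p_0=p_*$ is immediate from Lemma 3.5. Otherwise $p_0$ belongs to the component $W$ of $\{X\ne0\}$ that contains a punctured neighborhood of $p_*$. Choose $v\ne0$ which is not an eigenvector of $A$. In coordinates, a short segment from $p_*$ in the direction $v$ is a transversal arc. Continue it inside $W$ to a smooth curve that ends at $p_0$ and is not tangent to $X$ there.

The condition $\gamma'\in\mathbb RX$ has codimension $n-1\ge2$ in the space of 1-jets of curves in $W$. Also, $n\ge3$, so generic curves have no double points. By the transversality theorems [8, Chapter 3], a small perturbation supported away from the endpoints makes the curve a transversal arc. Lemmas 3.6 and 3.5 give (2). ∎

*Proof of (3)⇒(2)⇒(1) in Theorem 3.3.* Each $\Phi_s$ is a diffeomorphism of $M$ which preserves $X$ and fixes $p_*$. It is therefore enough to find an $\varepsilon$-chart for some point of the orbit of $p_0$. If the orbit tends to $p_*$, any sufficiently small coordinate ball about $p_*$ will do. Otherwise the orbit meets a transversal arc, and we apply Lemma 3.6 to an initial part of that arc. Lemma 3.5 gives (2), and (1) follows. ∎

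### 3.2. *Necessity*

Suppose that a metric certifies $(p_0,p_*)$. Multiplying $X$ by $a$ and all lengths by $aL$, we may assume that
$$a=L=1,\qquad b=\ell.$$
Then $t_*$ is the smaller root of $f(t)=\ell-t+t^2/2$.

To finish the proof of Theorem 3.3, assume that $\ell\le1/10$ and $p_0\ne p_*$. Then $t_*<1/9$. On $U=B(p_0,t_*)$, [6, Proposition 3.4] gives
$$\|\mathscr DX(q)^{-1}\|\le\frac1{1-d(p_0,q)}\le\frac98 .$$
Let $N=\mathscr DX^{-1}X$ on $U$. Differentiating the identity $\mathscr DX\,N=X$, we obtain
$$\|\nabla_vN-v\|\le\|\mathscr DX^{-1}\|\,\|N\|\,\|v\|\le\tfrac98\|N\|\,\|v\|. \tag{3.5}$$
We shall use the continuous Newton method $\xi'=-N(\xi)$ (see [16]). Along its trajectories $\nabla_{\xi'}X=-X$. Hence $X/\|X\|$ is parallel along them, and $\|X\|$ decays like $e^{-s}$. Put $r(s)=\ell e^{-s}$.

**Lemma 3.7.** *The solution of $\xi'=-N(\xi)$, $\xi(0)=p_0$, exists for all $s\ge0$ and tends to $p_*$. Moreover,*
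$$B(\xi(s),r(s))\subseteq U,\qquad\|N(\xi(s))\|\le\tfrac98r(s).$$

*Proof.* Let $t(s)$ be the length of $\xi|_{[0,s]}$, and put $m=t'=\|N(\xi)\|$. While $t<t_*$, (3.5) gives $m'\le-m+m^2/(1-t)$. So $h=(1-t)m$ satisfies $h'\le-h$, and $h\le r$. Since $(f\circ t)'=-h$, we get $f(t(s))\ge r(s)$. As $|f'|\le1$ on $[0,t_*]$, it follows that $t_*-t(s)\ge r(s)$. This proves global existence and both displayed statements.

The curve has length at most $t_*$ and $\|X(\xi(s))\|\to0$. It therefore converges to the only singularity in $B[p_0,t_*]$. ∎

**Lemma 3.8.** *Let $\eta$ be a piecewise $C^1$ curve in $U\setminus\{p_*\}$ with $\eta(0)=p_0$ and*
$$\|\eta'\|\le\|N(\eta)\|,\qquad\|\eta'+N(\eta)\|\le\tfrac32\|N(\eta)\|^2. \tag{3.6}$$
*Then $\|N(\eta)\|\le3r/2$ and $d(\xi,\eta)\le r/2$ for $s\ge0$. On bounded time intervals $\eta$ stays in a compact subset of $U\setminus\{p_*\}$.*

*Proof.* Put $m=\|N(\eta)\|$. By (3.5) and (3.6), $m'\le-m+3m^2$. Hence $1/m-3\ge(1/\ell-3)e^s$, and $m\le10r/7\le3r/2$. They also give $m'\ge-2m$.

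Next, $\|N\|\le2r$ on $B[\xi,r/2]$. Indeed, as long as $\|N\|\le2r\le1/5$, (3.5) shows that $\|N\|$ grows at rate at most $3/2$ along a unit speed geodesic from $\xi$, and $\frac98r+\frac34r<2r$.

Let $D=d(\xi,\eta)$, and suppose that $D\le r/2$ up to the time considered. Apply the first variation formula to a minimizing geodesic from $\xi$ to $\eta$, and integrate (3.5) along it. The upper right derivative of $D$ satisfies
$$D^+\le-\big(1-\tfrac94r\big)D+\tfrac32m^2 .$$
This holds also when $D=0$. Therefore
$$(D/r)^+\le\tfrac94D+\tfrac{27}8r\le\tfrac92r,$$
and $D/r\le9\ell/2<1/2$. So $D$ never reaches $r/2$. The last assertion follows from Lemma 3.7 and the bound $m(s)\ge m(0)e^{-2s}$. ∎

*Proof of (1)⇒(3) in Theorem 3.3.* On $U\setminus\{p_*\}$, let $\theta$ be the angle between $X$ and $N$, and let $N^X$ be the orthogonal projection of $N$ onto $\mathbb RX$. Starting at $p_0$, solve $\eta'=-N^X(\eta)$ for as long as
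$$\sin\theta<\tfrac32\|N\|. \tag{3.7}$$
If (3.7) first fails at a time $s_1\ge0$, continue with $\eta'=-N(\eta)$. Since $\|N-N^X\|=\|N\|\sin\theta$, the curve satisfies (3.6). By Lemmas 3.7 and 3.8 it exists for all $s\ge0$ and tends to $p_*$.

During the first stage $\eta$ moves along the orbit of $p_0$. It does so in one direction, since $\sin\theta<1$. If this stage never ends, the orbit tends to $p_*$, because it cannot reach a singularity in finite time. Then $p_0$ is accessible.

Otherwise $\eta(s_1)$ lies on the orbit of $p_0$. We claim that the rest of $\eta$, together with $p_*$, is a transversal arc. Put $m=\|N(\eta)\|$, so that $m\le3/20$. For $s\ge s_1$, (3.5) gives $m'\le-\frac45m$. It also shows that the covariant derivative of $N/\|N\|$ along $\eta$ has norm at most $\frac98m$. The total turning of this unit vector is thus at most
$$\tfrac98\int_{s_1}^\infty m\,ds\le\tfrac{45}{32}\,m(s_1).$$
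On the other hand, $X/\|X\|$ is parallel along this part of $\eta$. Consequently
$$\sin\theta(\eta(s))\ge\big(\tfrac32-\tfrac{45}{32}\big)m(s_1)>0,\qquad s\ge s_1. \tag{3.8}$$

Parametrize this part by arc length, starting from $p_*$. It has finite length and finite total turning, so it is $C^1$ up to $p_*$, with a unit tangent $v$ there. It is embedded because $\|X\|$ is strictly monotone along it. Finally, $X/\|X\|$ tends to $Av/\|Av\|$ at $p_*$. Thus (3.8) gives both independence conditions of Definition 2.1. ∎

For the rest of the section we allow any $\ell\le1/2$, and keep the normalization $a=L=1$ when deriving obstructions. Let $\gamma:[0,d]\to M$ be a unit speed minimizing geodesic from $p_*$ to $p_0$, so that $d\le t_*\le1$. Identify the tangent spaces along $\gamma$ by parallel transport, and write $\nu=\gamma'$ and $A(t)=\mathscr DX(\gamma(t))$. Then
$$\|A'(t)\|\le1,\qquad\|A(d)^{-1}\|\le1,\qquad X(\gamma(t))=\int_0^tA(s)\nu\,ds. \tag{3.9}$$
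These relations show that Theorem 3.2 fails on surfaces.

**Proposition 3.9.** *Let $X(\zeta)=ie^{i|\zeta|^2}\zeta$ on $\mathbb C=\mathbb R^2$. Its only singularity, $0$, is nondegenerate and has nonscalar linearization. If $|p_0|^2\ge2\pi$, no metric certifies $(p_0,0)$.*

*Proof.* The linearization is the rotation by $\pi/2$. Suppose that a metric certifies $(p_0,0)$. By (3.9), $\|A(d)\nu\|\ge1$ and $\|A(s)\nu-A(d)\nu\|<1$ for $s>0$. Hence $\langle X(\gamma(t)),A(d)\nu\rangle>0$ for $t>0$. So $X$ cannot be a positive multiple of $\gamma'$ at one point of $\gamma$ and a negative multiple at another. This conclusion does not refer to the metric.

Let $T$ be the first time at which $|\gamma|=|p_0|$. A continuous determination of the Euclidean angle from $\gamma'$ to $X$ is
$$\omega(t)=\tfrac\pi2+|\gamma(t)|^2+\psi(t),\qquad\psi=\arg(\gamma/\gamma'),\quad\psi(0+)=0 .$$
We bound $\psi(T)$ by Hopf's secant argument [9]. Since $\gamma$ is embedded, $\gamma(t)-\gamma(s)$ has a continuous argument $\Theta(s,t)$ on $0\le s\le t\le T$, with $\Theta(t,t)$ an argument of $\gamma'(t)$. Then $\psi(t)=\Theta(0,t)-\Theta(t,t)$. Every secant $\gamma(T)-\gamma(s)$ has nonnegative Euclidean inner product with $\gamma(T)$, so $|\psi(T)|\le\pi/2$.

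Thus $\omega(0+)=\pi/2$ and $\omega(T)\ge2\pi$. The angle takes both values $\pi$ and $2\pi$, a contradiction. ∎

If we append the equation $\dot w=w$ to this example, Theorem 3.2 shows that $(p_0,0)$ is strongly certifiable for every $p_0\in\mathbb C\times\mathbb R$.

### 3.3. *The Critical Case*

The obstruction in Theorem 3.4 comes from an equality case of the kind studied in [6, Lemma 3.8].

**Lemma 3.10.** *Suppose that a metric certifies $(p_0,p_*)$ with $a=L=1$, and that $p_*$ is degenerate. Then $\ell=1/2$, and in suitable coordinates at $p_*$ the field has the form (2.2) with $\|S\|\le1$.*

*Proof.* Since $A(0)$ is singular, (3.9) and Banach's lemma force $d=1$. So $t_*=1$ and $b=\ell=1/2$. Now
$$A(1)^{-1}X(p_0)=\nu+\int_0^1A(1)^{-1}\big(A(t)-A(1)\big)\nu\,dt.$$
The left side has norm at most $1/2$, and the integrand has norm at most $1-t$. Hence the integrand equals $-(1-t)\nu$. That is, $A(t)\nu=tz$ with $z=A(1)\nu$. From $A'(t)\nu=z$, $A(1)^{-1}z=\nu$ and (3.9) we get $\|z\|=1$.

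A linear map of norm at most one that sends a unit vector $e$ to a unit vector $e'$ sends $e^\perp$ into $e'^\perp$. Apply this to $A(1)^{-1}$ and to $A'(t)$. It follows that $A(t)\nu^\perp\subseteq z^\perp$ for all $t\in[0,1]$.

Extend $\gamma$ beyond $p_*$ and take Fermi coordinates along it near $p_*$. The Christoffel symbols vanish on $\gamma$. So (2.2) holds for $t\ge0$, with $K(t)=A(t)|_{\nu^\perp}$, and hence it holds for the Taylor series. Finally, $\|S\|\le\|A'(0)\|\le1$. ∎

*Proof of necessity in Theorem 3.4.* Combine Lemmas 3.10 and 2.4. We have $\|w\|^2=1-\alpha^2$, and the singular values of $P$ are $|\alpha|,1,\dots,1$. Therefore
$$|\mu+1-\alpha^2|=|\alpha\operatorname{tr}(SP)|\le\alpha^2+(n-2)|\alpha| .$$
This implies (3.2). If $n=2$, (2.3) also gives $2\lambda c=1-\alpha^2\ge0$. The last display then reads $|\mu+2\lambda c|\le1-2\lambda c$, which gives (3.1). ∎

For the converse we first realize the invariants by a field of the form (2.2).

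**Lemma 3.11.** *Suppose that the saddle-node is nonresonant and satisfies (3.1) or (3.2) strictly. Then there are $\nu,z,K(0),S$ as in Lemma 2.4, with $0<\alpha<1$ and $\|S\|<1$, for which (2.3) yields the given $J$, $c$ and $\operatorname{tr}(J^jG)$, $0\le j\le n-2$.*

*Proof.* It suffices to find an inner product on $\operatorname{Im}A$, a vector $w\ne0$ in that space, and an operator $G_1$ with $\operatorname{tr}(J^jG_1)=\operatorname{tr}(J^jG)$ for these $j$, such that
$$\langle w,J^{-1}w\rangle=2c,\qquad\|G_1+ww^T\|<1-\|w\|^2. \tag{3.10}$$
Indeed, adjoin a unit vector $z$ orthogonal to $\operatorname{Im}A$, and put
$$\alpha=\sqrt{1-\|w\|^2},\quad\nu=\alpha z+w,\quad K(0)=JP^{-1},\quad S=\alpha^{-1}(G_1+ww^T)P^{-1}.$$
Since $\|P^{-1}\|=1/\alpha$, (3.10) gives $\|S\|<1$.

If $n=2$, take $G_1=\mu$ and $\|w\|^2=2\lambda c>0$. Then (3.10) follows from the strict form of (3.1).

Let $n\ge3$ and put $\bar\mu=\mu/(n-1)$. Since its eigenvalues are distinct, $J$ has a real cyclic vector $v$. Define a linear form $\varphi$ by
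$$\varphi(J^jv)=\operatorname{tr}\big(J^j(G-\bar\mu I)\big),\qquad0\le j\le n-2 .$$
Then $\varphi(v)=0$, and $G_1u=\bar\mu u+\varphi(u)v$ has the required traces.

The vector $v$ is not an eigenvector of $J$, so we can extend $v$ and $v_2=J^{-1}v$ to a basis $v,v_2,\dots,v_{n-1}$. Declare $v/\varepsilon,v_2,\dots,v_{n-1}$ to be orthonormal. As $\varepsilon\to0$,
$$\|G_1\|\le|\bar\mu|+O(\varepsilon),\qquad\langle e_\pm,J^{-1}e_\pm\rangle=\pm\varepsilon^{-1}+O(1),\quad\text{where } e_\pm=v/\varepsilon\pm v_2 .$$
Fix $\beta>0$ with $|\bar\mu|+2\beta^2<1$. For small $\varepsilon$, the inequality in (3.10) holds on the whole sphere $\|w\|=\beta$. By the intermediate value theorem, the equality in (3.10) holds at some point of this sphere. ∎

Since $\ell$ has to equal $1/2$, there is no room for error in the Lipschitz constant. We therefore make $X$ agree exactly with a model, to first order, along a line.

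*Proof of sufficiency in Theorem 3.4.* Take the data of Lemma 3.11, put $\sigma=\|S\|<1$, and for $p=t\nu+y$ define
$$Y(p)=\big(\tfrac12t^2-\tfrac12\sigma^2\|y\|^2-t^2\|y\|^2\big)z+(K(0)+tS)y .$$
By Lemmas 2.4 and 2.3 there are coordinates at $p_*$ in which $X=Y+O_7$. Write
$$X=Y+R_0(t)+R_1(t)y+O(\|y\|^2),$$
so that $R_0=O(t^7)$. Let $z'=z-\alpha\nu\in\nu^\perp$ and $\beta=\|z'\|>0$.

The map
$$\psi_1(p)=p+\frac{2\langle z',y\rangle}{\beta^2t^2}R_0(t)$$
is smooth and equals $\mathrm{id}+O_6$. It fixes the axis $y=0$, where its derivative sends $Y=\frac12t^2z$ to $Y+R_0$. After pulling $X$ back by $\psi_1$, we therefore have $X=Y+O_6$, $R_0=0$, and a new $R_1=O(t^5)$.

Next pull back by
$$\psi_2(p)=p+\frac{2\langle z',y\rangle}{\beta^2t^2}R_1(t)\Big(y-\frac{\langle z',y\rangle}{2\beta^2}z'\Big).$$
This map is smooth, and $\psi_2-\mathrm{id}$ is both $O_5$ and $O(\|y\|^2)$. Direct differentiation gives $D\psi_2\,Y=Y+R_1(t)y+O(\|y\|^2)$. So in the new coordinates $X-Y$ is both $O_5$ and $O(\|y\|^2)$. By Taylor's formula in $y$,
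$$X=Y+\sum_{i,j}y_iy_jR_{ij}(p),\qquad R_{ij}=O_3. \tag{3.11}$$

We claim that $\|D^2X\|\le1$ near the origin. Each scalar component of $D^2X$ is a symmetric bilinear form, so it is enough to bound $D^2X(v,v)$ for unit vectors $v=v_1\nu+v'$, $v'\perp\nu$. Put
$$T(v)=(v_1^2-\sigma^2\|v'\|^2)z+2v_1Sv',\qquad\Delta=\|y\|^2+\|v'\|^2 .$$
From (3.11) we get, uniformly in $v$,
$$D^2X(p)(v,v)=T(v)-2\|y\|^2z+O(\|p\|\Delta).$$
Since $Sv'\perp z$,
$$\|T(v)\|\le v_1^2+\sigma^2\|v'\|^2=1-(1-\sigma^2)\|v'\|^2,\qquad\langle T(v),z\rangle=1-(1+\sigma^2)\|v'\|^2 .$$
It follows that
$$\|D^2X(p)(v,v)\|^2\le1-(1-\sigma^2)\|v'\|^2-4\|y\|^2+O(\|p\|\Delta).$$
The right side is at most $1$ for $p$ in a small ball $\Omega$ about the origin, which proves the claim.

Choose a metric which is Euclidean on $\Omega$, and let $p_0=t_0\nu$ with $t_0>0$ small. By (3.11), $X(p_0)=\frac12t_0^2z$ and $DX(p_0)\nu=t_0z$, while $DX(p_0)$ maps $\nu^\perp$ onto $z^\perp$ by $K(0)+t_0S$. The inverse of the last map stays bounded as $t_0\to0$. We may therefore take
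$$a=1/t_0,\qquad b=t_0/2,\qquad L=1 .$$
Then $\ell=1/2$, $t_*=t_0$, and $B(p_0,t_*)\subseteq\Omega$. The origin lies in $B[p_0,t_*]$, so it is the limit in Theorem 3.1. ∎

## 4. FINAL REMARKS

Our metrics are built using the singularity. The results thus describe the reach of Kantorovich's theorem, and do not give an algorithm for choosing a metric. As in [6], the Lipschitz bound is required only on $\Omega$; we have not studied the problem with $\Omega=M$.

Two matters remain open. First, we do not know the largest constant that can replace $1/10$ in Theorem 3.3. By Theorem 3.2 it is $1/2$ when $n\ge3$ and the linearization is nonscalar. For surfaces, and for scalar linearizations in higher dimensions, we have not classified the pairs that can be certified only with $1/10<\ell\le1/2$. Second, Theorem 3.4 does not decide the cases of equality in (3.1) and (3.2), sufficiency for resonant saddle-nodes, or more degenerate singularities.

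## REFERENCES

1. F. Alvarez, J. Bolte, and J. Munier, A unifying local convergence result for Newton's method in Riemannian manifolds, *Found. Comput. Math.* **8** (2008), 197–226.
2. C. Bessaga, On the converse of the Banach "fixed-point principle," *Colloq. Math.* **7** (1959), 41–43.
3. T. Bittencourt and O. P. Ferreira, Robust Kantorovich's theorem on Newton's method under majorant condition in Riemannian manifolds, arXiv:1505.05573, 2015.
4. C. Daskalakis, C. Tzamos, and M. Zampetakis, A converse to Banach's fixed point theorem and its CLS-completeness, *in* "Proceedings of the 50th ACM Symposium on Theory of Computing," 2018.
5. J.-P. Dedieu, P. Priouret, and G. Malajovich, Newton's method on Riemannian manifolds: Covariant alpha theory, *IMA J. Numer. Anal.* **23** (2003), 395–419.
6. O. P. Ferreira and B. F. Svaiter, Kantorovich's theorem on Newton's method in Riemannian manifolds, *J. Complexity* **18** (2002), 304–329.
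7. A. Griewank, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.* **35** (1980), 95–111.
8. M. W. Hirsch, "Differential Topology," Springer-Verlag, New York, 1976.
9. H. Hopf, Über die Drehung der Tangenten und Sehnen ebener Kurven, *Compositio Math.* **2** (1935), 50–62.
10. Yu. Ilyashenko and S. Yakovenko, "Lectures on Analytic Differential Equations," American Mathematical Society, Providence, RI, 2008.
11. L. V. Kantorovich and G. P. Akilov, "Functional Analysis in Normed Spaces," Pergamon, Oxford, 1964.
12. C. Li and J. H. Wang, Newton's method for sections on Riemannian manifolds: Generalized covariant α-theory, *J. Complexity* **24** (2008), 423–451.
13. J. H. Manton, A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds, *Numer. Math.* **129** (2015), 91–125.
14. P. R. Meyers, A converse to Banach's contraction theorem, *J. Res. Nat. Bur. Standards* **71B** (1967), 73–76.
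15. G. W. Reddien, On Newton's method for singular problems, *SIAM J. Numer. Anal.* **15** (1978), 993–996.
16. S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* **3** (1976), 107–120.
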